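\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\title{Tracking by Short-Horizon Lookahead Simulation: A Local Classification of the Plants and a Root Condition Along Trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Newton-Raphson controller simulates the plant $T$ seconds ahead with a frozen input, and adjusts the input at a speed $\alpha$ so that the predicted output follows the reference. This paper determines all smooth square plants for which $T$ and $\alpha$ can be chosen so that an equilibrium is exponentially stable and the small-signal gain from the rate of the reference to the actual tracking error is arbitrarily small. They are the plants whose linearization is minimum phase and has, after a constant change of inputs, a column relative degree with entries at most four. The usual vector relative degree does not decide the question. The thresholds on $\alpha T$ for the degrees one to four are $0$, $1$, $3$ and $3+2\sqrt3$.

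We then consider large motions of a class of nonlinear plants that includes those with a vector relative degree, as well as unicycles, cars and quadrotors. The reference is generated by a bounded, smooth, minimum-phase trajectory whose input is initially constant, and the loop starts on or very near it. If an explicit polynomial is Hurwitz along the trajectory, then with $\alpha T$ fixed the state, input and output errors are $O(T^2)$ for all time. A root in the open right half-plane makes the sensitivity of the loop exponentially large in $1/T$.
\end{abstract}

\section{Introduction}

An integrator with a variable gain can make the output of a nonlinear plant follow a moving target. For a memoryless plant $y=g(u)$, the Newton-Raphson flow $\dot u=\alpha(\partial g/\partial u)^{-1}(r-y)$ gives
\begin{equation}\label{memoryless}
\limsup_{t\to\infty}\|r(t)-y(t)\|\le\frac1\alpha\sup_{t\ge0}\|\dot r(t)\|,
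\end{equation}
so any accuracy is obtained by increasing $\alpha$. Wardi, Seatzu, Egerstedt and Buckley \cite{WSEB} carried this controller over to dynamical plants by letting $g$ be the output that a simulation predicts $T$ seconds ahead. In their examples accuracy required a short horizon, a short horizon destabilized the loop, and a large $\alpha$ restored stability. They posed the problem of classifying the plants on which this procedure succeeds.

Later work has concentrated on stability at a fixed horizon. Ref.~\cite{WSC} introduced $\alpha$-stability, gave a sufficient condition for it in the linear case, and showed that it makes the \emph{predicted} output converge to the reference as $\alpha\to\infty$. The actual output retains the prediction error. Refs.~\cite{NWA,AN} treat differentially flat plants, with a predictor built on the linear flat dynamics. Both observe that chains of at most four integrators can be stabilized. The number four had appeared earlier for a related predictive law based on Taylor expansion, for plants with a relative degree \cite{CBG}. These results do not say when the simulation-based controller admits a bound like Eq.~\eqref{memoryless} with an arbitrarily small constant. Moreover, the standard models in its main applications, such as wheeled robots and quadrotors \cite{MLWC}, often have no vector relative degree.

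The objective of this paper is to answer that question. Theorem~\ref{main} gives a necessary and sufficient condition for a bound of the form \eqref{memoryless} with an arbitrarily small constant. It covers every smooth square plant near an equilibrium, and every way of choosing $T$ and $\alpha$; for linear plants it is global. Besides minimum phase, the condition is one rank test on the first four Markov parameters. It says that the inputs first reach the output in independent directions, each through at most four integrators. This is the transpose of the usual notion of vector relative degree, and the difference matters. We exhibit a plant with no zeros and vector relative degree $(1,3)$ for which no tuning makes the constant small, although its loop is stable whenever $\alpha T>3$. Its transpose has no vector relative degree and can be tuned to any accuracy.

Theorem~\ref{traj} concerns large motions along smooth references. Under a structural assumption that covers both kinds of relative degree, it reduces the stability of the fast closed-loop modes to the roots of one determinant. For a minimum-phase trajectory, and a suitably initialized loop, it bounds the actual error for all time and identifies its leading term. Finally, we show that the bound four on the input degrees is removed by reading the same simulation at several instants.

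It should be pointed out that the restrictions found here belong to this particular controller. Regulators such as those in \cite{IB,Khalil98} use internal models or normal forms and are not subject to the bound four. Here a normal form appears only in the proofs. As in \cite{WSEB}, the state is measured and the simulation is exact.

In the rest of the paper, Section II derives the theoretical results, Section III applies them to examples, and Section IV concludes the paper.

\section{Regulation and Tracking}

Consider the plant
\begin{equation}\label{plant}
\dot x=f(x,u),\qquad y=h(x),
\end{equation}
where $x\in\R^n$, $u,y\in\R^k$, and $f,h$ are of class $C^\infty$. Let $g(x,u;\tau)$ be the output reached from the state $x$ after $\tau$ seconds under the constant input $u$. Write $g:=g(x,u;T)$, $J:=\partial g/\partial u$ and $\rho(t):=r(t+T)$. The controller of \cite{WSEB} is
\begin{equation}\label{ctrl}
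\dot u=\alpha J^{-1}(\rho-g).
\end{equation}
The closed-loop state is $w:=(x,u)$. Throughout, $\beta:=1/(\alpha T)$, and $c$ denotes a positive constant that may change from line to line.

\subsection{A family of polynomials}

For $m\ge0$ and $\beta\ge0$ define
\begin{equation}\label{Pm}
P_m(z):=\sum_{a=0}^m\frac{z^a}{a!}+\beta\frac{z^{m+1}}{m!}.
\end{equation}
For a chain of $m$ integrators the closed-loop poles are the roots of $P_m(sT)$; see \cite{AN}. Put
\[
\kappa_1=0,\qquad\kappa_2=1,\qquad\kappa_3=3,\qquad\kappa_4=3+2\sqrt3 .
\]

\begin{lemma}\label{routh}
If $1\le m\le4$ and $\beta\kappa_m<1$, then $P_m$ is Hurwitz. If $1\le m\le4$ and $\beta\kappa_m>1$, or if $m\ge5$, then $P_m$ has a root with positive real part.
\end{lemma}
\begin{proof}
For $m=1,\dots,5$, the Hurwitz determinant of order $m$ of the monic polynomial $z^{m+1}P_m(1/z)$ equals, respectively,
\[
1,\quad\frac{1-\beta}{2},\quad\frac{1-3\beta}{18},\quad\frac{1-6\beta-3\beta^2}{1728},\quad-\frac{1-10\beta+45\beta^2}{648000}.
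\]
For $m\le4$ the determinants of lower order are among $1$, $1/3$ and $(1+3\beta)/72$, and the first claim follows from the Routh-Hurwitz test \cite{Gant}. A real monic polynomial with no root in the open right half-plane is a limit of Hurwitz polynomials, so its determinants are nonnegative. The fifth determinant above is negative for every $\beta$. This proves the second claim for $m\le5$. For $m>5$, the derivative of $P_m$ of order $m-5$ is $P_5$ with $\beta$ replaced by $\beta(m+1)/6$, and the Gauss-Lucas theorem applies.
\end{proof}

\subsection{The plant near an equilibrium}

Translate the equilibrium to the origin, so that $f(0,0)=0$ and $h(0)=0$, and let $(A,B,C)$ be the linearization there. Then $J(0,0)=S:=\int_0^TCe^{A\tau}B\,d\tau$.

Define the \emph{tracking gain} $\gamma(T,\alpha)$ as follows. If $S$ is singular, or if the origin of the closed loop with $r\equiv0$ is not exponentially stable, then $\gamma=\infty$. Otherwise $\gamma$ is the infimum of the numbers $\gamma'$ for which there exists $\varepsilon>0$ such that
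\begin{equation}\label{gain}
\limsup_{t\to\infty}\|r(t)-y(t)\|\le\gamma'\sup_{t\ge0}\|\dot r(t)\|
\end{equation}
whenever $r$ is $C^1$ and $\|w(0)\|$, $\sup\|r\|$, $\sup\|\dot r\|$ are at most $\varepsilon$. For a linear plant the restriction to small data is immaterial.

Define
\[
R_0(s):=\begin{pmatrix}sI-A&-B\\C&0\end{pmatrix},\qquad
M_m:=CA^{m-1}B,\qquad K_m:=\bigcap_{l=1}^m\ker M_l,\qquad K_0:=\R^k .
\]

\begin{theorem}\label{main}
The following statements are equivalent.
\begin{enumerate}
\item[(a)] $\inf\{\gamma(T,\alpha):T>0,\ \alpha>0\}=0$.
\item[(b)] There exist $\kappa,c,T_0>0$ such that $\gamma(T,\alpha)\le cT$ whenever $T\le T_0$ and $\alpha T\ge\kappa$.
\item[(c)] $\det R_0(s)\ne0$ for $\re s\ge0$, and
\begin{equation}\label{rank}
M_1K_0+M_2K_1+M_3K_2+M_4K_3=\R^k .
\end{equation}
\end{enumerate}
Suppose that they hold, and let $\bar q\le4$ be the least $m$ with $K_m=\{0\}$. Then every $\kappa>\kappa_{\bar q}$ can be used in (b). Conversely, along any sequence with $\gamma(T,\alpha)\to0$ one has $T\to0$ and $\liminf\alpha T\ge\kappa_{\bar q}$.
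\end{theorem}

We first interpret Eq.~\eqref{rank}. The closed loop is unaffected by a constant linear change of inputs. If $\bigcap_mK_m=\{0\}$, choose input coordinates so that each $K_m$ is spanned by coordinate vectors $e_j$. Let $q_j$ be the least $m$ with $M_me_j\ne0$, and let $\Gamma$ have the columns $b_j:=M_{q_j}e_j$. The transfer function $G(s)=C(sI-A)^{-1}B$ satisfies
\begin{equation}\label{Gexp}
G(s)=\big(\Gamma+O(1/|s|)\big)\diag(s^{-q_j}).
\end{equation}
The vectors $b_j$ with $q_j=m$ form a basis of $M_mK_{m-1}$. Since $\dim M_mK_{m-1}=\dim K_{m-1}-\dim K_m$, Eq.~\eqref{rank} holds if and only if $K_4=\{0\}$ and $\Gamma$ is nonsingular. When $\Gamma$ is nonsingular we call $(q_1,\dots,q_k)$ the \emph{column relative degree}. This is the classical notion of a column-reduced matrix \cite{Kailath}, applied to $G$ at infinity.

We next express $\gamma$ in the frequency domain. For the linearized plant, Eq.~\eqref{ctrl} reads $S\dot u/\alpha+Su+Ce^{AT}x=\rho$. Define
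\[
R(s):=\begin{pmatrix}sI-A&-B\\Ce^{AT}&(1+s/\alpha)S\end{pmatrix},\qquad
G_T(s):=Ce^{AT}(sI-A)^{-1}B+(1+s/\alpha)S .
\]
If $S$ is nonsingular, the closed-loop eigenvalues are the roots of $\det R(s)=\det(sI-A)\det G_T(s)$. The transfer function $H$ from $\rho$ to $y$ satisfies
\begin{equation}\label{H}
H=GG_T^{-1}=\begin{pmatrix}C&0\end{pmatrix}R^{-1}\begin{pmatrix}0\\I\end{pmatrix},\qquad
\det H=\frac{\det R_0}{\det R}.
\end{equation}

\begin{lemma}\label{freq}
Suppose that $S$ is nonsingular and $\det R$ is Hurwitz, and put $\delta:=\sup_{\re s>0}\|H(s)-I\|/|s|$. Then, with $c$ depending only on $n$ and $k$,
\[
T\le c\gamma,\qquad\delta\le c\gamma,\qquad\gamma\le T+c\delta .
\]
\end{lemma}
\begin{proof}
The closed-loop Jacobian $\Phi$ is Hurwitz, so for small constant $\rho$ there is a smooth family of equilibria $w_e(\rho)$. At an equilibrium $f=0$, hence $y=g=\rho$. In particular $H(0)=I$. The deviation $d:=w-w_e(\rho(t))$ satisfies
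\begin{align*}
\dot d&=\Phi d-w_e'(0)\dot\rho+O\big((\|d\|+\|\rho\|)(\|d\|+\|\dot\rho\|)\big),\\
y-\rho&=\begin{pmatrix}C&0\end{pmatrix}d+O\big((\|d\|+\|\rho\|)\|d\|\big).
\end{align*}
Without the remainders these are the equations of the linearized loop. For data of size at most $\varepsilon$, a quadratic Lyapunov function gives $\sup\|d\|=O(\varepsilon)$, and then $\limsup\|d\|=O(\sup\|\dot r\|)$. Thus, for fixed $T$ and $\alpha$, the asymptotic errors of the two loops differ by $O(\varepsilon)\sup\|\dot r\|$. Hence $\gamma$ equals the tracking gain of the linearization, and we may take the plant to be linear.

The function $(H(s)-I)/s$ is stable and strictly proper, and it maps $\dot\rho$ to $y-\rho$ up to a decaying transient. For a stable, strictly proper scalar transfer function of degree $l$, the $L^1$ norm of the impulse response is at most $2l$ times the $H^\infty$ norm \cite{ZDG}. Apply this to each entry. Since $\|\rho-r\|\le T\sup\|\dot r\|$, we obtain $\gamma\le T+c\delta$.

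Sinusoidal references in Eq.~\eqref{gain} give
\begin{equation}\label{sin}
\|H(i\omega)-e^{-i\omega T}I\|\le\sqrt2\,\gamma|\omega|.
\end{equation}
Let $l_0:=2(n+k)+1$, and suppose that $\sqrt2\gamma\pi l_0<T$. Then $\re H_{11}(i\omega)$ has the sign $(-1)^l$ at $\omega=l\pi/T$ for $l=0,\dots,l_0$. This is impossible, because it is a rational function of $\omega$ with no real poles and with numerator of degree at most $2(n+k)$. Hence $T\le c\gamma$. Finally, Eq.~\eqref{sin} and the maximum principle give $\delta\le\sqrt2\gamma+T\le c\gamma$.
\end{proof}

Expanding $e^{AT}$ and $(sI-A)^{-1}$, we obtain for $|s|>\|A\|$
\begin{equation}\label{series}
G(s)=\sum_{m\ge1}M_ms^{-m},\qquad G_T(s)=\sum_{m\ge1}M_ms^{-m}P_m(sT).
\end{equation}
By Eq.~\eqref{Pm}, $|P_m(z)|\le P_m(|z|)$ and $P_{m+1}(|z|)\le(1+|z|)P_m(|z|)$. So the tail of each column in \eqref{series} is bounded by a geometric series. When $|s|^{-1}+T$ is small,
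\begin{equation}\label{col}
s^{q_j}G_T(s)e_j=b_jP_{q_j}(sT)+O(|s|^{-1}+T)\,P_{q_j}(|s|T),
\end{equation}
\emph{uniformly in $\beta\ge0$}. Also,
\begin{equation}\label{Sexp}
S=\big(\Gamma+O(T)\big)\diag(T^{q_j}/q_j!).
\end{equation}

\begin{proof}[Proof of Theorem \ref{main}]
Clearly (b) implies (a).

\emph{(c) implies (b).} Fix $\kappa>\kappa_{\bar q}$ and let $0\le\beta\le1/\kappa$. For $1\le m\le\bar q$ we have, uniformly in $\beta$,
\begin{equation}\label{lower}
|P_m(z)|\ge cP_m(|z|),\qquad\re z\ge0 .
\end{equation}
For large $|z|$ this follows from $P_m(z)=z^m(1+\beta z)/m!+O(|z|^{m-1})$ and $|1+\beta z|\ge(1+\beta|z|)/\sqrt2$. For bounded $|z|$ it follows from Lemma~\ref{routh} and compactness.

By Eqs.~\eqref{col} and \eqref{lower},
\[
G_T(s)=\big(\Gamma+O(|s|^{-1}+T)\big)\diag\big(s^{-q_j}P_{q_j}(sT)\big),\qquad\re s\ge0 .
\]
Hence there is $s_0>\|A\|$ such that, for small $T$, $\re s\ge0$ and $|s|\ge s_0$, the matrix $G_T$ is nonsingular and $\diag(s^{-q_j})G_T^{-1}$ is uniformly bounded. By Eq.~\eqref{Gexp}, $H$ is uniformly bounded there. This gives $\|H-I\|\le c|s|T$ when $|s|T\ge1$. When $|s|T\le1$ we have $|P_m(sT)-1|\le c|s|T$ for all $m$. Then $(G-G_T)\diag(s^{q_j})=O(|s|T)$ by Eq.~\eqref{series}, and again $H-I=(G-G_T)G_T^{-1}=O(|s|T)$.

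On the half-disc $\re s\ge0$, $|s|\le s_0$, the matrix $R_0$ is nonsingular. Since $1/\alpha\le T/\kappa$, both $R-R_0$ and its derivative in $s$ are $O(T)$. So $R$ is nonsingular there for small $T$. The second expression for $H$ in Eq.~\eqref{H} becomes $I$ when $R$ is replaced by $R_0$, and therefore $H'(s)=O(T)$ on the half-disc.

We have shown that $\det R$ is Hurwitz, and $S$ is nonsingular by Eq.~\eqref{Sexp}. Since $H(0)=I$, the estimates give $\delta\le cT$. Lemma~\ref{freq} yields (b).

\emph{(a) implies (c).} Take any sequence of pairs $(T,\alpha)$ with $\gamma\to0$. By Lemma~\ref{freq}, $T\to0$ and $\delta\to0$. Pass to a subsequence along which $\beta\to\beta_\infty\in[0,\infty]$.

\emph{Step 1: minimum phase.} For each fixed $s$ with $\re s\ge0$ we have $H(s)\to I$ and $\det R(s)\ne0$. By Eq.~\eqref{H}, $\det R_0(s)\ne0$. In particular $\det G\not\equiv0$, so $\bigcap_mK_m=\{0\}$, and $q_j$ and $\Gamma$ are defined. For a fixed real $s>\|A\|$ we have $G_T(s)=H(s)^{-1}G(s)\to G(s)$. By the definition of $G_T$ this means that $S/\alpha\to0$. Since $b_j\neq0$, Eq.~\eqref{Sexp} gives
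\begin{equation}\label{slow}
\beta T^{q_j+1}\to0,\qquad j=1,\dots,k .
\end{equation}

\emph{Step 2: $\Gamma$ is nonsingular.} Suppose that $\Gamma v=0$ with $v\ne0$. Write $v=\sum_lv^l$, where $v^l$ is supported on the indices with $q_j=l$. Let $m$ be the least $l$ with $v^l\ne0$. Columns of $\Gamma$ with the same $q_j$ are independent, so $\Gamma v^m\ne0$.

Let $s$ be real and vary along the sequence so that $s\to+\infty$ and $sT$ is bounded. Put $\Delta:=\diag(1/P_{q_j}(sT))$, and note that $\|\Delta\|\le1$. By Eqs.~\eqref{Gexp} and \eqref{col}, the identity $HG_T=G$ becomes
\[
H(s)\big(\Gamma+O(1/s)\big)=\big(\Gamma+O(1/s)\big)\Delta .
\]
Apply both sides to $v$. Since $\|H(s)\|\le1+\delta s$, we obtain
\begin{equation}\label{key}
\|\Gamma\Delta v\|\le c(\delta+1/s)\to0 .
\end{equation}

If $\beta_\infty<\infty$, take $s=z/T$ with $z>0$ fixed. Eq.~\eqref{key} gives $\sum_l\Gamma v^l/P_l(z)=0$ for every $z>0$, where $\beta=\beta_\infty$. The degree of $P_l$ increases strictly with $l$. Multiplying by $P_m(z)$ and letting $z\to\infty$ yields $\Gamma v^m=0$, a contradiction.

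If $\beta_\infty=\infty$, take $s=\beta^{-1/(m+1)}/T$, which tends to infinity by Eq.~\eqref{slow}. Then $P_m(sT)\to1+1/m!$, and $P_l(sT)\to1$ for $l>m$. Hence $\Gamma\Delta v\to-\Gamma v^m/(m!+1)\ne0$, contradicting Eq.~\eqref{key}.

\emph{Step 3: the largest degree.} Put $\bar q=\max_jq_j$. By stability, $\det G_T$ has no zero with $\re s>0$ and $|s|>\|A\|$.

If $\beta_\infty<\infty$, set $s=z/T$. By Eq.~\eqref{col},
\[
\det\big(G_T(s)\diag(s^{q_j})\big)\to\det\Gamma\prod_jP_{q_j}(z)
\]
locally uniformly on $\re z>0$, with $\beta=\beta_\infty$ on the right. By Hurwitz's theorem the limit has no zero there. Lemma~\ref{routh} gives $\bar q\le4$ and $\beta_\infty\kappa_{\bar q}\le1$.

If $\beta_\infty=\infty$, set $s=\beta^{-1/(\bar q+1)}z/T$, so that $|s|\to\infty$ by Eq.~\eqref{slow}. Divide the $j$th column in Eq.~\eqref{col} by $\beta(sT)^{q_j+1}/q_j!$. The result tends to $b_j$ if $q_j<\bar q$, and to $(1+\bar q!\,z^{-\bar q-1})b_j$ if $q_j=\bar q$. By Hurwitz's theorem $z^{\bar q+1}+\bar q!$ has no root with $\re z>0$. This forces $\bar q=1$, and $\kappa_1=0$.

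Thus (c) holds. The subsequence was arbitrary, so also $\liminf\alpha T\ge\kappa_{\bar q}$.
\end{proof}

\emph{Remarks:} 1). By Lemma~\ref{freq}, the rate $T$ in (b) is the best possible. Thus every plant either attains this rate by the procedure of \cite{WSEB}, or has a positive lower bound on $\gamma$ that no tuning can pass.

2). For a nonlinear plant the neighborhood in which Eq.~\eqref{gain} holds may depend on $T$ and $\alpha$. We next consider references whose size is independent of them.

\subsection{The plant along a trajectory}

Let $\Omega=\mathcal X\times\mathcal U$, where $\mathcal X\subset\R^n$ is open and $\mathcal U\subset\R^k$ is open and convex. State variables that are angles may be read modulo $2\pi$. For $v\in\mathcal U$, let $L_v$ be the Lie derivative along $f(\cdot,v)$.

\begin{assumption}\label{A1}
There exist integers $p_i,q_j\ge0$ such that, with $m_{ij}:=p_i+q_j$, the following hold.

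1). For $1\le a<m_{ij}$, $x\in\mathcal X$ and $v,v^1,\dots,v^{a-1}\in\mathcal U$,
\begin{equation}\label{lie}
\frac{\partial}{\partial v_j}L_vL_{v^{a-1}}\cdots L_{v^1}h_i(x)=0 .
\end{equation}

2). Let $\Gamma_{ij}(x,u)$ be the left-hand side of Eq.~\eqref{lie} for $a=m_{ij}$, evaluated at $v=v^1=\dots=v^{a-1}=u$, and let $\Gamma_{ij}=0$ if $m_{ij}=0$. The matrices $\Gamma=[\Gamma_{ij}]$ and $\Lambda:=[\Gamma_{ij}/m_{ij}!]$ are nonsingular on $\Omega$.
\end{assumption}

Part 1 holds, for instance, if every path from $u_j$ to $y_i$ in the block diagram contains at least $m_{ij}$ integrators. The integers $p_i,q_j$ play the role of the offsets in Pryce's analysis of differential-algebraic equations \cite{Pryce}. The case $q=0$ is that of a vector relative degree $p$ \cite{Isidori}, and the case $p=0$ is a nonlinear version of the column relative degree. Define
\begin{equation}\label{D}
D(z;w):=\det\big[\Gamma_{ij}(w)P_{m_{ij}}(z)\big].
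\end{equation}
Let $\mu:=\max m_{ij}$. Let $\nu$ be the least $a$ such that $L_u^ah(x)$ depends on $u$ somewhere in $\Omega$. Then $1\le\nu\le\mu$.

\begin{assumption}\label{A2}
The reference is $r=h(x_*)$, where $w_*=(x_*,u_*)$ is a smooth trajectory of Eq.~\eqref{plant} on $[0,\infty)$ with the following properties.

1). It stays in a compact subset of $\Omega$, and every derivative of $u_*$ is bounded.

2). The input $u_*$ is constant on $[0,t_0]$ for some $t_0>0$.

3). It is minimum phase: there exist $c,\lambda>0$ such that every smooth solution $(\delta x,\delta u)$ of the plant linearized along $w_*$ with $\delta y\equiv0$ satisfies $\|\delta x(t)\|\le ce^{-\lambda(t-s)}\|\delta x(s)\|$ for $t\ge s\ge0$.
\end{assumption}

\begin{theorem}\label{traj}
Suppose that Assumption~\ref{A1} holds. Fix $\kappa>0$ and let $\alpha=\kappa/T$, so that $\beta=1/\kappa$.

(i) Suppose that Assumption~\ref{A2} holds and that $D(\cdot;w)$ is Hurwitz for every $w$ in the closure of $w_*([0,\infty))$. Then there exist $c,\lambda,T_0>0$ with the following property. For $T\le T_0$, every closed-loop solution with $\|w(0)-w_*(0)\|\le T^{3\mu+3}$ exists for all $t\ge0$, keeps $J$ nonsingular, and satisfies
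\begin{equation}\label{close}
\sup_{t\ge0}\|w(t)-w_*(t)\|\le cT^{\nu+1}.
\end{equation}
Uniformly in $t\ge0$,
\begin{equation}\label{lead}
y-r=\Big(\frac1{\nu+1}-\frac1\kappa\Big)\frac{T^{\nu+1}}{\nu!}\,\frac{\partial L_u^\nu h}{\partial u}(w_*)\,\dot u_*+O(T^{\nu+2}).
\end{equation}
Any two such solutions satisfy
\begin{equation}\label{contract}
\|w(t)-\tilde w(t)\|\le cT^{-\mu}e^{-\lambda t}\|w(0)-\tilde w(0)\| .
\end{equation}

(ii) Suppose that $D(\cdot;w_0)$ has a root with positive real part for some $w_0\in\Omega$. Let $r$ be the output of the constant-input trajectory starting at $w_0$. Then there exist $c,\lambda,t_1,T_0>0$ such that, for $T\le T_0$, this trajectory solves the closed-loop equations on $[0,t_1]$, and along it
\[
\big\|\partial w(t)/\partial w(0)\big\|\ge cT^{\mu}e^{\lambda t/T},\qquad0\le t\le t_1 .
\]
\end{theorem}

The proof requires three lemmas. They put the linearized loop in a standard two-time-scale form \cite{KKO}, although the plant need not have a relative degree.

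Along a trajectory of the plant let $A=\partial f/\partial x$. Let $B_j$ be the columns of $B=\partial f/\partial u$, and $C_i$ the rows of $C=\partial h/\partial x$. Define, with superscripts as indices,
\[
C_i^0=C_i,\quad C_i^{a+1}=\dot C_i^a+C_i^aA,\qquad B_j^0=B_j,\quad B_j^{b+1}=AB_j^b-\dot B_j^b .
\]
After substituting $\dot x=f$, these are smooth functions of $x$, $u$ and finitely many derivatives of $u$. The estimates below are uniform on compact sets of these arguments.

\begin{lemma}\label{kernel}
Let $m=m_{ij}\ge1$. Then
\begin{equation}\label{markov}
C_i^aB_j^b=0\quad(a+b<m-1),\qquad C_i^aB_j^b=\Gamma_{ij}\quad(a+b=m-1).
\end{equation}
For $b\le m-1$,
\begin{equation}\label{gB}
\frac{\partial g_i}{\partial x}(x,u;T)B_j^b=\Gamma_{ij}\frac{T^{m-1-b}}{(m-1-b)!}+O(T^{m-b}).
\end{equation}
If the argument $u$ of $g_i$ alone is replaced by any $v\in\mathcal U$, the left-hand side remains $O(T^{m-1-b})$. Moreover,
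\begin{equation}\label{J}
J=\diag(T^{p_i})\big(\Lambda+O(T)\big)\diag(T^{q_j}),
\end{equation}
and the middle factor is smooth in $(x,u,T)$ up to $T=0$.
\end{lemma}
\begin{proof}
Consider a trajectory with a piecewise continuous input taking values in a compact subset of $\mathcal U$. Let $\Psi$ be the transition matrix of $A$. Integrating $\frac{d}{dt}\phi(x)=L_{u(t)}\phi(x)$ repeatedly gives
\[
h_i(x(t))=\sum_{a<m}\int L_{u(\tau_a)}\cdots L_{u(\tau_1)}h_i(x(s))\,d\tau+\int L_{u(\tau_m)}\cdots L_{u(\tau_1)}h_i(x(\tau_m))\,d\tau ,
\]
where the integrals are over the simplices $s\le\dots\le\tau_2\le\tau_1\le t$. Differentiate with respect to $x(s)$ in the direction $B_j(s)$. The terms with $a<m-1$ vanish by Eq.~\eqref{lie}. Hence $C_i(t)\Psi(t,s)B_j(s)=O((t-s)^{m-1})$. If the input is Lipschitz, then
\begin{equation}\label{ker}
C_i(t)\Psi(t,s)B_j(s)=\Gamma_{ij}(w(s))\frac{(t-s)^{m-1}}{(m-1)!}+O((t-s)^m).
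\end{equation}

For a smooth input, $C_i^aB_j^b$ is the derivative $\partial_\tau^a\partial_\theta^b$ of $C_i(t+\tau)\Psi(t+\tau,t-\theta)B_j(t-\theta)$ at $\tau=\theta=0$. By Eq.~\eqref{ker}, the Taylor polynomial of degree $m-1$ of this function is $\Gamma_{ij}(w(t))(\tau+\theta)^{m-1}/(m-1)!$. This gives Eq.~\eqref{markov}.

Now replace the input after time $t$ by the constant $v$. The same function becomes
\[
\frac{\partial g_i}{\partial x}(x(t),v;\tau)\,\Psi(t,t-\theta)B_j(t-\theta).
\]
It is smooth in $(\tau,\theta)$ and is $O((\tau+\theta)^{m-1})$ for $\tau,\theta\ge0$. If $v=u(t)$, the modified input is Lipschitz, so the Taylor polynomial of degree $m-1$ is the same as before. Applying $\partial_\theta^b$ at $\theta=0$ proves both assertions about Eq.~\eqref{gB}.

Finally, $J_{ij}$ is the integral of the kernel \eqref{ker} along the simulated trajectory. Thus $J_{ij}=\Gamma_{ij}T^m/m!+O(T^{m+1})$, which also holds for $m=0$. Taylor's theorem gives the smoothness of $J_{ij}/T^m$.
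\end{proof}

\begin{lemma}\label{normal}
Along a trajectory satisfying Assumption~\ref{A2}.1, the linearized plant has state coordinates $\zeta_{i,a}$ $(0\le a<p_i)$, $\xi_{j,b}$ $(1\le b\le q_j)$ and $\eta$ with the following properties. The change of coordinates and its inverse are bounded, with all their derivatives. Put $\xi_{j,0}:=\delta u_j$ and $\chi_j:=\xi_{j,q_j}$. Then $\delta y_i=\zeta_{i,0}$ and
\begin{equation}\label{nf}
\begin{aligned}
\dot\zeta_{i,a}&=\zeta_{i,a+1}\quad(a<p_i),\qquad\text{where }\zeta_{i,p_i}:=(\Gamma\chi+\Theta\eta)_i+\ell(\zeta),\\
\dot\xi_{j,b+1}&=\xi_{j,b}+\ell(\zeta,\eta,\chi)\quad(0\le b<q_j),\\
\dot\eta&=Q_0\eta+Q_1\chi+\ell(\zeta).
\end{aligned}
\end{equation}
Here $\zeta$ collects the $\zeta_{i,a}$ with $a<p_i$. Each $\ell$ is a time-varying linear map, and all coefficients are bounded with all their derivatives. Under Assumption~\ref{A2}.3, the equation $\dot\eta=Q\eta$ with $Q:=Q_0-Q_1\Gamma^{-1}\Theta$ is uniformly exponentially stable.
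\end{lemma}
\begin{proof}
Let $\mathcal C$ have the rows $C_i^a$, $a<p_i$, and let $\mathcal B$ have the columns $B_j^b$, $b<q_j$. By Eq.~\eqref{markov}, $\mathcal C\mathcal B=0$.

Suppose that $\sum c_{j,b}B_j^b=0$ is a nontrivial relation among the columns of $\mathcal B$. Let $d$ be the least value of $q_j-1-b$ with $c_{j,b}\ne0$. Multiplying by $C_i^{p_i+d}$ gives $\sum_j\Gamma_{ij}c_{j,q_j-1-d}=0$ for all $i$, where coefficients with a negative index are zero. This contradicts the nonsingularity of $\Gamma$. Thus $\mathcal B$ has full column rank, and by the transposed argument $\mathcal C$ has full row rank. Both properties are uniform in $t$ by compactness.

Put $W:=\mathcal C^\top(\mathcal C\mathcal C^\top)^{-1}$. Let $\mathcal P$ be the orthogonal projector onto $\ker\mathcal C\cap\ker\mathcal B^\top$. The equation $\dot Z=(\dot{\mathcal P}\mathcal P-\mathcal P\dot{\mathcal P})Z$ transports an orthonormal basis $Z$ of its range, and all derivatives of $Z$ are bounded. Define the coordinates by
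\begin{equation}\label{frame}
\delta x=W\zeta+\sum_j\sum_{b<q_j}B_j^b\xi_{j,b+1}+Z\eta .
\end{equation}
Then $\zeta=\mathcal C\delta x$, and Eq.~\eqref{markov} gives the output equation and the first line of Eq.~\eqref{nf}, where the $i$th row of $\Theta$ is $C_i^{p_i}Z$. Substituting Eq.~\eqref{frame} in $\delta\dot x=A\delta x+B\delta u$ gives
\[
W\dot\zeta+\sum_j\sum_{b<q_j}B_j^b(\dot\xi_{j,b+1}-\xi_{j,b})+Z\dot\eta=(AW-\dot W)\zeta+(AZ-\dot Z)\eta+\sum_jB_j^{q_j}\chi_j ,
\]
which yields the other two lines.

Given a solution of $\dot\eta=Q\eta$, put $\zeta=0$ and $\chi=-\Gamma^{-1}\Theta\eta$. Define $\xi_{j,q_j-1},\dots,\xi_{j,0}$ successively by the second line of Eq.~\eqref{nf}. This is a solution with $\delta y\equiv0$ and $c^{-1}\|\eta\|\le\|\delta x\|\le c\|\eta\|$. The last claim follows.
\end{proof}

If $\sum p_i+\sum q_j=n$, then $\eta$ is absent. In that case $\delta y\equiv0$ forces $\delta x\equiv0$, and Assumption~\ref{A2}.3 holds automatically.

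\begin{lemma}\label{twotime}
Fix $\beta>0$, and let $w_*$ satisfy Assumption~\ref{A2}.1. Let $\bar w$ be a curve depending on $T$ such that $\bar w-w_*$ and each of its derivatives are $O(T)$ uniformly in $t$. Suppose that $\bar w$ satisfies Eqs.~\eqref{plant} and \eqref{ctrl} up to $O(T^{3\mu+3})$. Then a linear change of variables $\delta w\mapsto(Y,\eta)$ brings the closed loop, linearized along $\bar w$, to the form
\begin{equation}\label{sp}
T\dot Y=F(t)Y+O(T)Y+O(T)\eta,\qquad\dot\eta=Q(t)\eta+O(1)Y+O(T)\eta .
\end{equation}
The change of variables is $O(T^{-\max p_i})$ and its inverse is $O(T^{-\max q_j})$. The matrix $F(t)$ is a smooth function of $w_*(t)$, and its eigenvalues are the roots of $D(\cdot;w_*(t))$.
\end{lemma}
\begin{proof}
Use the coordinates \eqref{frame}, with $\mathcal C$, $\mathcal B$ and $\mathcal P$ evaluated along $\bar w$. For $Z$, take the image under this $\mathcal P$ of the basis constructed along $w_*$. The coefficients in Eq.~\eqref{nf} then differ from those along $w_*$ by $O(T)$. The defect of $\bar w$ in the plant equation adds terms with coefficients $O(T^{3\mu+3})$. Scale by
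\[
\hat\zeta_{i,a}=T^{a-p_i}\zeta_{i,a}\quad(0\le a<p_i),\qquad\hat\xi_{j,b}=T^{q_j-b}\xi_{j,b}\quad(0\le b\le q_j).
\]
This enlarges the added coefficients by at most $T^{-\mu}$. In the rest of the proof, $\simeq$ denotes equality up to $O(T)$ times the variables $(\hat\zeta,\hat\xi,\eta)$. Note that $\zeta\simeq0$ and $\chi_j=\hat\xi_{j,q_j}$. Eq.~\eqref{nf} becomes
\begin{equation}\label{fast1}
T\dot{\hat\zeta}_{i,a}\simeq\hat\zeta_{i,a+1},\qquad T\dot{\hat\xi}_{j,b+1}\simeq\hat\xi_{j,b},\qquad\dot\eta\simeq Q_0\eta+Q_1\chi,
\end{equation}
where $\hat\zeta_{i,p_i}:=(\Gamma\chi+\Theta\eta)_i$.

By Eq.~\eqref{lie} and induction, $L_v^ah_i$ is independent of $v$ for $a<p_i$. Hence $C_i^a=\partial L_u^ah_i/\partial x$ for $a\le p_i$, and
\[
\frac{\partial g_i}{\partial x}(x,v;T)=\sum_{a<p_i}\frac{T^a}{a!}C_i^a+\frac{T^{p_i}}{p_i!}\frac{\partial L_v^{p_i}h_i}{\partial x}+O(T^{p_i+1}).
\]
Apply this formula to the part $W\zeta+Z\eta$ of $\delta x$, and apply Lemma~\ref{kernel} to the remaining part and to $\delta u$. The variation of $g$ satisfies
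\begin{equation}\label{pred}
T^{-p_i}\delta g_i\simeq\sigma_i:=\sum_{a<p_i}\frac{\hat\zeta_{i,a}}{a!}+\frac{(\Theta\eta)_i}{p_i!}+\sum_j\Gamma_{ij}\sum_{b=0}^{q_j}\frac{\hat\xi_{j,b}}{(m_{ij}-b)!}.
\end{equation}
Suppose that the differential of $g_i$ is evaluated at $(\bar x,v)$ instead, with the coordinates unchanged. The same estimates show that the coefficients of $T^{-p_i}\delta g_i$ in the scaled variables stay bounded as $T\to0$, for every $v$. Each is a smooth function of $(v,T)$ divided by a power of $T$. By Taylor's theorem their derivatives in $v$ are bounded too.

The linearization of Eq.~\eqref{ctrl} is
\[
\beta TJ\,\delta\dot u=-\delta g-\beta T\,(\delta J)\,\omega,
\]
where $\omega:=\alpha J^{-1}(\rho-g)$ is evaluated on $\bar w$. It is bounded, being close to $\dot{\bar u}$. By symmetry of second derivatives, $(\delta J)\omega$ is the derivative of $\delta g$ with respect to $v$ in the direction $\omega$. Thus $T^{-p_i}$ times the $i$th component of the last term is $\simeq0$. With Eq.~\eqref{J} we obtain
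\begin{equation}\label{fast2}
\beta\sum_j\Lambda_{ij}\,T\dot{\hat\xi}_{j,0}\simeq-\sigma_i .
\end{equation}

Let $F$ be the matrix of the equations for $(\hat\zeta,\hat\xi)$ in \eqref{fast1} and \eqref{fast2}, with $\eta=0$, the remainders dropped, and $\Gamma$ evaluated on $w_*$. An eigenvector with eigenvalue $z\ne0$ has $\hat\xi_{j,b}=z^{q_j-b}\chi_j$ and $\hat\zeta_{i,a}=z^{a-p_i}(\Gamma\chi)_i$. For such vectors Eq.~\eqref{fast2} reads
\[
z^{-p_i}\sum_j\Gamma_{ij}P_{m_{ij}}(z)\chi_j=0,\qquad i=1,\dots,k.
\]
So $z\neq0$ is an eigenvalue exactly when $D(z;w_*)=0$. For $z=0$, Eq.~\eqref{fast1} gives $\hat\xi_{j,b}=0$ for $b<q_j$, and $(\Gamma\chi)_i=0$ when $p_i\ge1$. When $p_i=0$, Eq.~\eqref{fast2} gives $(\Gamma\chi)_i=0$. Hence $\chi=0$, and then $\hat\zeta=0$. Thus $0$ is not an eigenvalue, in agreement with $D(0;w_*)=\det\Gamma\neq0$.

Finally, for given $\eta$, consider the vector $(\hat\zeta,\hat\xi)$ with $\chi=-\Gamma^{-1}\Theta\eta$ and all other components zero. It annihilates the right-hand sides of the equations for $(\hat\zeta,\hat\xi)$ in \eqref{fast1} and \eqref{fast2}. Let $Y$ be the deviation of $(\hat\zeta,\hat\xi)$ from this vector. Then Eq.~\eqref{sp} follows.
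\end{proof}

\begin{proof}[Proof of Theorem \ref{traj}]
\emph{Step 1: an approximate solution.} Let $\mathcal S$ be the space of smooth functions on $[0,\infty)$ that are bounded with all their derivatives and vanish on $[0,t_0]$. For any $\varphi,\psi\in\mathcal S$, the system
\begin{equation}\label{inv}
\delta\dot x=A\delta x+B\delta u+\varphi,\qquad C\delta x=\psi
\end{equation}
along $w_*$ has a solution in $\mathcal S$. Indeed, $\varphi$ adds known terms from $\mathcal S$ to Eq.~\eqref{nf}. The first line there determines $\zeta$ and $\Gamma\chi+\Theta\eta$ from $\psi$ by differentiation. The third line becomes $\dot\eta=Q\eta$ plus a term in $\mathcal S$, and its solution with $\eta(0)=0$ lies in $\mathcal S$ by Lemma~\ref{normal}. The second line then determines the remaining $\xi_{j,b}$, including $\delta u$.

Write the controller as $g+\beta TJ\dot u=\rho$. Let $\partial$ be the total time derivative subject to $\dot x=f$. By the definition of $\nu$, $\partial^ah=L_u^ah$ for $a\le\nu$, and
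\[
\partial^{\nu+1}h=L_u^{\nu+1}h+\frac{\partial L_u^\nu h}{\partial u}\dot u .
\]
The Taylor series of $g$ in $T$ is $\sum_aT^aL_u^ah/a!$. Therefore, as formal power series in $T$,
\begin{equation}\label{formal}
e^{-T\partial}\big(g+\beta TJ\dot u\big)=h+\sum_{l\ge\nu+1}T^lE_l,\qquad
E_{\nu+1}=\Big(\beta-\frac1{\nu+1}\Big)\frac1{\nu!}\frac{\partial L_u^\nu h}{\partial u}\dot u .
\end{equation}
Each $E_l$ is a smooth function of $x$, $u$ and finitely many derivatives of $u$. It vanishes when these derivatives vanish, because the prediction is exact for constant inputs.

We seek a formal series $w_*+\sum_{l\ge\nu+1}T^lw_l$ that satisfies $\dot x=f$ and makes the series in Eq.~\eqref{formal} equal to $r$. The coefficient of $T^l$ gives a system of the form \eqref{inv} for $w_l$, whose data depend only on $w_*$ and the earlier coefficients. By induction and Assumption~\ref{A2}.2, the data belong to $\mathcal S$. So every $w_l$ can be chosen in $\mathcal S$.

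Let $\bar w$ be this series truncated after $l=4\mu+3$. Then $\bar w(0)=w_*(0)$. By Taylor's theorem, $\bar w$ satisfies $\dot x=f$ and $g+\beta TJ\dot u=\rho$ up to $O(T^{4\mu+4})$, uniformly in $t$. By Eq.~\eqref{J}, $\alpha J^{-1}=O(T^{-\mu-1})$, so it satisfies Eq.~\eqref{ctrl} up to $O(T^{3\mu+3})$. Eqs.~\eqref{close} and \eqref{lead} hold for $\bar w$, the latter because $Cx_{\nu+1}=-E_{\nu+1}$.

\emph{Step 2: linear stability.} Apply Lemma~\ref{twotime} to $\bar w$. The matrices $F(t)$ lie in a compact set of Hurwitz matrices, and $\dot F$ is bounded. The matrix $Q$ is bounded and $\dot\eta=Q\eta$ is uniformly exponentially stable. The algebraic Lyapunov equation for $F(t)$ and the differential Lyapunov equation for $Q$ give quadratic forms $V_1(t,Y)$ and $V_2(t,\eta)$. They are uniformly bounded and positive definite, and along Eq.~\eqref{sp}
\[
\dot V_1\le-T^{-1}\|Y\|^2+c\|Y\|(\|Y\|+\|\eta\|),\qquad
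\dot V_2\le-(1-cT)\|\eta\|^2+c\|Y\|\|\eta\| .
\]
For small $T$, the sum $V_1+V_2$ decays exponentially at a rate independent of $T$. Returning to $\delta w$, the transition matrix $\bar\Phi$ of the linearized loop satisfies, for some $\lambda>0$,
\begin{equation}\label{trans}
\|\bar\Phi(t,s)\|\le cT^{-\mu}e^{-2\lambda(t-s)},\qquad t\ge s\ge0 .
\end{equation}

\emph{Step 3: the nonlinear loop.} By Eq.~\eqref{J}, for small $T$ the matrix $J$ is nonsingular on a neighborhood of the trajectory that does not depend on $T$. There the second derivatives in $w$ of the closed-loop vector field are $O(T^{-\mu-1})$. Let $d(t):=\sup_{s\le t}\|w(s)-\bar w(s)\|$. Variation of constants and Eq.~\eqref{trans} give
\[
d(t)\le cT^{-\mu}\big(T^{3\mu+3}+T^{-\mu-1}d(t)^2\big).
\]
As long as $d(t)\le T^{2\mu+2}$, the quadratic term is at most $cTd(t)$. For small $T$ this gives $d(t)\le cT^{2\mu+3}<T^{2\mu+2}$. By continuity the solution exists for all time and obeys this bound. Since $2\mu+3\ge\nu+2$, Eqs.~\eqref{close} and \eqref{lead} pass from $\bar w$ to $w$.

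The difference of two such solutions obeys a linear equation whose matrix differs from the Jacobian along $\bar w$ by $O(T^{\mu+2})$. Eq.~\eqref{trans} and Gronwall's inequality give Eq.~\eqref{contract}. This proves (i).

\emph{Step 4: instability.} For a constant input the prediction is exact, so the trajectory in (ii) solves the closed-loop equations. Lemmas~\ref{normal} and \ref{twotime} apply to it on a short interval, with $\bar w=w_*$. For $X:=(Y,\eta)$, Eq.~\eqref{sp} reads
\[
T\dot X=\big(F_0+O(t+T)\big)X,\qquad F_0:=\diag(F(0),0).
\]
Choose $\lambda>0$ smaller than every positive real part of an eigenvalue of $F_0$. Split $F_0-\lambda I$ into its stable and antistable parts, and solve a Lyapunov equation on each. This gives a symmetric matrix $\Sigma$, with at least one positive eigenvalue, such that $(F_0-\lambda I)^\top\Sigma+\Sigma(F_0-\lambda I)$ is positive definite. For small $t$ and $T$, the form $V=X^\top\Sigma X$ satisfies $T\dot V\ge2\lambda V$. Starting from a fixed vector with $V>0$, we obtain $\|X(t)\|\ge ce^{\lambda t/T}\|X(0)\|$. The change of variables loses at most a factor $cT^\mu$.
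\end{proof}

\emph{Remarks:} 1). If $q=0$, then $D=\det\Gamma\prod_iP_{p_i}$. If $p=0$, then $D=\det\Gamma\prod_jP_{q_j}$. In both cases $\Lambda$ is nonsingular whenever $\Gamma$ is. By Lemma~\ref{routh}, the root condition in (i) then holds if $\mu\le4$ and $\kappa>\kappa_\mu$. Part (ii) applies if $\mu\ge5$, or if $\mu\le4$ and $\kappa<\kappa_\mu$.

2). The choice $\alpha T=\nu+1$ cancels the leading error in Eq.~\eqref{lead}. It gains one order of accuracy whenever it satisfies the root condition. On smooth references, a faster controller is therefore not always a more accurate one.

3). The guaranteed set of initial conditions shrinks with $T$, but the point $w_*(0)$ and the size of the motion do not depend on $T$. Thus the theorem applies when the reference is planned from the actual initial state, as suggested in \cite{AN}, and begins as the response to the initial input. By Eq.~\eqref{close}, the input then has no large transient.

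\subsection{Reading the simulation at several instants}

The bound four can be removed without running a second simulation. Given $N\ge1$, choose real weights $a_0,\dots,a_N$ such that the numbers $c_i:=\sum_la_l(l/N)^i/i!$ satisfy
\[
c_i=2^{-i(i-1)},\qquad i=0,\dots,N .
\]
This is a nonsingular Vandermonde system. In Eq.~\eqref{ctrl}, replace $g$ by $\sum_la_lg(x,u;lT/N)$, $J$ by the Jacobian of this sum in $u$, and $\rho(t)$ by $\sum_la_lr(t+lT/N)$.

\begin{proposition}\label{multi}
Let $\kappa\ge4^N$. With this controller, statement (b) of Theorem~\ref{main} holds for every plant whose linearization is minimum phase and has a column relative degree with entries at most $N$. Theorem~\ref{traj}(i), except for Eq.~\eqref{lead}, holds without the hypothesis on $D$ whenever Assumptions~\ref{A1} and \ref{A2} hold with $\mu\le N$ and with $p=0$ or $q=0$.
\end{proposition}
\begin{proof}
The expansions \eqref{series}, \eqref{Sexp}, \eqref{gB}, \eqref{J} and \eqref{pred} are linear in the predictor. Summing over the horizons replaces each $1/i!$ in them by $c_i$. Thus $P_m$ becomes
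\[
\tilde P_m(z)=\sum_{i\le m}c_iz^i+\beta c_mz^{m+1}.
\]
A polynomial with positive coefficients $d_i$ satisfying $d_i^2\ge4d_{i-1}d_{i+1}$ has only negative real roots \cite{Hutch}. We have $c_i^2=4c_{i-1}c_{i+1}$ for $1\le i<N$, and $c_m/(4c_{m-1})=4^{-m}$ for $1\le m\le N$. So $\tilde P_m$ is Hurwitz for $1\le m\le N$ and $0\le\beta\le4^{-N}$.

Since $|c_i|\le c/i!$ for all $i$, Eq.~\eqref{col} holds with the leading term $b_j\tilde P_{q_j}(sT)$ and the same remainder. Eq.~\eqref{lower} holds with $\tilde P_m$ on its left. Since $\sum_la_l=1$, equilibria still have $y=\rho$, and $R-R_0=O(T)$ and $\|\rho-r\|\le cT\sup\|\dot r\|$. The proof that (c) implies (b) therefore applies.

In the proof of Theorem~\ref{traj}(i), replace $e^{-T\partial}$ in Eq.~\eqref{formal} by the formal inverse of $\sum_la_le^{lT\partial/N}$. The series still has the stated form, with different coefficients $E_l$. The matrix $[\Gamma_{ij}c_{m_{ij}}]$ is a row or column scaling of $\Gamma$, and $D$ is $\det\Gamma$ times a product of the $\tilde P_m$. The rest is unchanged.
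\end{proof}

\section{Examples}

This section applies the results to the position-control system and the pendulum of \cite{WSEB}, to models of mobile robots, and to three coupled linear plants. All the computations are analytic.

\subsection{Position control and inverted pendulum}

The plant $\ddot y=a\dot y+u$ satisfies Theorem~\ref{main}(c) with $\bar q=2$. The threshold $\alpha T>1$ is the short-horizon form of the stability condition $T>1/(\alpha-a)$ derived in \cite{WSEB}.

For the pendulum $\ddot y=a\sin y-b\dot y+u$, Assumption~\ref{A1} holds everywhere with $p=2$, $q=0$ and $D=P_2$. Let $r$ be bounded with all its derivatives, and let it begin as a motion under constant torque. Then $u_*=\ddot r+b\dot r-a\sin r$. For fixed $\alpha T>1$ and $w(0)=w_*(0)$, Theorem~\ref{traj} gives
\[
y-r=\Big(\frac13-\frac1{\alpha T}\Big)\frac{T^3}{2}\,\dot u_*+O(T^4).
\]
The pendulum simulations in \cite{WSEB} are consistent with the threshold. They are stable for $\alpha T=1.6$, $2$ and $3$, and unstable for $\alpha T=0.15$ and $0.8$.

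\subsection{Mobile robots}

None of the following plants has a vector relative degree on any open set. In each case Eq.~\eqref{lie} follows by counting integrators. Also $\sum p_i+\sum q_j=n$, so Assumption~\ref{A2}.3 is automatic. Let $e=(\cos\theta,\sin\theta)^\top$ and $e^\perp=(-\sin\theta,\cos\theta)^\top$.

For the \emph{unicycle} $\dot y=u_1e$, $\dot\theta=u_2$ with $u_1>0$, take $p=0$ and $q=(1,2)$. Then $\Gamma=(e,\ u_1e^\perp)$ and $D=u_1P_1P_2$. The root condition holds for $\alpha T>1$. In particular, the controlled point need not be placed ahead of the robot.

For the \emph{car} $\dot y=Ve$, $\dot\theta=V\tan\phi/L$, $\dot V=u_1$, $\dot\phi=u_2$ with $V\ne0$ and $|\phi|<\pi/2$, take $p=0$ and $q=(2,3)$. Then $D=V^2P_2P_3/(L\cos^2\phi)$. The root condition holds for $\alpha T>3$.

For the \emph{quadrotor}, the outputs are the position and the yaw angle. The acceleration is gravity plus $u_1o_3$, where $o_1,o_2,o_3$ are the body axes and $u_1>0$. The roll $\phi$ and pitch $\theta$ lie in $(-\pi/2,\pi/2)$. The other three inputs are either the body rates ($d=1$) or the torques about the principal axes divided by the moments of inertia ($d=2$). Take $p=(2,2,2,0)$ and $q=(0,d,d,d)$. Then
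\[
\Gamma=\begin{pmatrix}o_3&-u_1o_2&u_1o_1&0\\0&0&\sin\phi/\cos\theta&\cos\phi/\cos\theta\end{pmatrix},\qquad
D=u_1^2\,\frac{\cos\phi}{\cos\theta}\,P_2P_{2+d}^2P_d .
\]
The root condition holds for $\alpha T>3$ with rate inputs, and for $\alpha T>3+2\sqrt3$ with torque inputs.

In every case Theorem~\ref{traj}(ii) applies when $\alpha T$ is below the stated threshold.

\subsection{Coupled linear plants}

\emph{Stability without accuracy.} Consider the plant $\dot y_1=u_1+\ddot y_2$, $y_2^{(3)}=u_2$, whose transfer function is
\[
G(s)=\begin{pmatrix}s^{-1}&s^{-2}\\0&s^{-3}\end{pmatrix}.
\]
It has no zeros, and its vector relative degree is $(1,3)$. By Eq.~\eqref{series}, $\det R(s)=P_1(sT)P_3(sT)$, so the loop is stable whenever $\alpha T>3$. However, the left-hand side of Eq.~\eqref{rank} is the span of $e_1$. By Theorem~\ref{main}, $\inf\gamma>0$. The cause is visible in
\[
\frac{H_{12}(s)}{s}=\frac{P_1-P_2}{P_1P_3}(sT),
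\]
whose peak value does not decrease with $T$ when $\alpha T$ is fixed. The transposed plant has no vector relative degree, and it satisfies Theorem~\ref{main}(c) with $q=(1,3)$.

\emph{Instability at low order.} Let
\[
G(s)=\diag(1,s^{-1})\begin{pmatrix}1&1\\4&5\end{pmatrix}\diag(s^{-1},s^{-2}),
\]
realized by four integrators. It has no zeros, and $\det R(s)=D(sT)$ with $D=5P_1P_3-4P_2^2$. Here $D(0)=1$, while the leading coefficient is $-\beta^2/6$. The loop has a positive real pole for every $T$ and every $\alpha$.

\emph{Stability at high order.} Coupling can also stabilize. Let
\[
G(s)=\diag(1,s^{-2})\begin{pmatrix}1&1\\17&3\end{pmatrix}\diag(s^{-3},s^{-4}),
\]
realized by nine integrators. Its second output has relative degree five. Assumption~\ref{A1} holds with $p=(0,2)$ and $q=(3,4)$, and $D=3P_3P_6-17P_4P_5$. For $\beta=0$ we have $-D(i\omega)=D_e(\omega^2)+i\omega D_o(\omega^2)$, where
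\begin{align*}
D_e(x)&=14-28x+\tfrac{227}{24}x^2-\tfrac{413}{360}x^3+\tfrac{3}{64}x^4,\\
D_o(x)&=28-\tfrac{56}{3}x+\tfrac{449}{120}x^2-\tfrac{97}{360}x^3+\tfrac1{192}x^4 .
\end{align*}
Their signs are as follows.
\[
\begin{array}{c|ccccccccc}
x&0&1&4&6.4&7&9&9.5&10&\infty\\\hline
D_e&+&-&-&+&+&-&-&+&+\\
D_o&+&+&-&-&+&+&-&-&+
\end{array}
\]
Their roots are positive and interlace, so $D$ is Hurwitz by the Hermite-Biehler theorem \cite{Gant}. For small $\beta>0$ there are two further roots. Both are asymptotic to $-1/\beta$, because $\beta^9D(z/\beta)\to\det\Lambda\cdot z^9(1+z)^2$. Hence Theorem~\ref{traj}(i) applies for large $\alpha T$. The plant fails the test \eqref{rank}, yet it tracks the smooth references of Assumption~\ref{A2} with an error of order $T^4$. For such references the root condition cannot be replaced by a bound on the degrees.

\section{Conclusions}

This paper classifies the smooth square plants on which the lookahead controller of \cite{WSEB} attains an arbitrarily small tracking gain near an equilibrium. The linearization must be minimum phase and have a column relative degree with entries at most four. For exactly these plants a short horizon followed by a speedup gives a gain of the optimal order $T$, and the threshold on $\alpha T$ depends only on the largest degree. For large smooth motions of the plants in Assumption~\ref{A1}, the roots of the determinant \eqref{D} decide the stability of the fast modes. This yields bounds on the actual tracking error of several standard robot models.

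Three questions remain. Theorem~\ref{traj} does not treat roots on the imaginary axis. It guarantees only a small domain of attraction around the planned trajectory, whereas the published simulations suggest large ones. Finally, the effect of errors in the simulated model on the classification has yet to be determined.

\end{document}
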